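# Connectivity-Preserving Swarm Teleoperation With Stiffness Logarithmic in the Network Diameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** An operator who drives one robot of a swarm can stretch its communication links until they break. Energy-based designs prevent this with couplings that stiffen as the swarm grows. This paper asks how much stiffness is needed. For Euler-Lagrange robots that start at rest on any connected network of diameter at most $\ell$, proportional plus damping control preserves all links if its stiffness exceeds $(1+\frac12\ln\ell)\bar f/\epsilon$ and its damping per neighbour exceeds an explicit bound. Here $\bar f$ bounds the user force and $\epsilon$ is the initial margin of the links. Neither gain depends on the number of robots or on the algebraic connectivity. Only the rate at which the initial displacements are removed depends on the size of the swarm. The logarithm and its coefficient are optimal within a class of locally tuned potential-based laws that includes dynamic coupling and damping injection. For point masses with communication radius $r$ that start at rest at a common point, the least stiffness that protects all trees of diameter at most $\ell\ge4$ lies between $\frac12\ln\ell$ and $1+\frac12\ln\ell$ times $\bar f/r$.

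## I. Introduction

A teleoperated swarm must follow unpredictable commands while its robots stay within communication range. Passivity-based controllers have maintained global connectivity through estimates of the algebraic connectivity in [1], and local connectivity among virtual points in [2]. Using bounded potentials as in [3], Yang, Constantinescu and Shi [4] have preserved every link of a tree of Euler-Lagrange robots under a bounded user force, by modulating the couplings and the injected damping. They have treated time-varying delays in [5] and multiple users in [6].

The designs in [4], [5] keep the energy of the whole swarm below the energy that breaks one link. As a result, their potentials must be retuned as the number $N$ of robots grows. With the other parameters fixed, the potential in [4] scales at least like the inverse of the algebraic connectivity. This inverse is of order $N^2$ on a path, and can be of order $N$ on a tree of diameter three. Yet a constant force loads no link of a linear network by more than its own magnitude in steady state. It is therefore natural to ask whether the stiffness has to grow at all, and with which feature of the network.

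Existing size-independent bounds do not settle this question. Proportional plus damping (P+d) control synchronizes Euler-Lagrange networks [7], but synchronization does not limit the peak length of a link. Scale-free $\mathcal H_\infty$ bounds hold for mass chains [8], [9], and $\mathcal L_\infty$ conditions are available for asymmetric platoons [10]. On general graphs, Green functions are Lipschitz in the effective resistance metric [11], which gives the steady-state bound above. The same metric controls the local times of random walks [12]. A time-varying command, however, calls for a bound on the integral of the *absolute value* of an impulse response.

The main contribution of this paper is to determine the required stiffness up to an additive constant. A resolvent inequality first bounds that integral by $1+\frac12\ln\ell$ on every connected network of diameter at most $\ell$. An estimate that is uniform in $N$ then transfers the bound to Euler-Lagrange swarms that start at rest. Such swarms need neither a tree network, nor a barrier potential, nor dynamic gains. Lastly, an alternating command pumps tension into one link of a suitable tree of point masses. It defeats every fixed tuning of insufficient stiffness, within a class of laws that includes the law of [4].

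## II. Problem Formulation

Consider $N\ge2$ robots with positions $x_i\in\mathbb R^n$. Robot $1$ is informed, meaning that it receives the user command $f$:

$$M_i(x_i)\ddot x_i+C_i(x_i,\dot x_i)\dot x_i=u_i+f_i,\qquad f_1=f,\quad f_i=0\ \ (i\ne1).\tag{1}$$

The matrices are smooth and have the usual properties, with constants common to all robots:

- **P.1** $M_i$ is symmetric and $\lambda_1I\preceq M_i\preceq\lambda_2I$, with $\lambda_1>0$. Write $\chi=\lambda_2/\lambda_1$.
- **P.2** $\dot M_i-2C_i$ is skew-symmetric, so that $\dot M_i=C_i+C_i^{\mathsf T}$.
- **P.3** $\|C_i(x,y)z\|\le c\|y\|\|z\|$.

The initial links form an undirected graph $\mathcal G=(\mathcal V,\mathcal E)$, with neighbourhoods $\mathcal N_i$, degrees $d_i$ and unweighted Laplacian $L$. Let $x_{ij}=x_i-x_j$. A link $(i,j)\in\mathcal E$ breaks when $\|x_{ij}\|$ reaches the communication radius $r$.

Set $\Delta=\operatorname{diag}(d_i)$, $A=\Delta^{-1}L$ and $E(t)=e^{-tA}$. Vectors indexed by $\mathcal V$ carry the norms

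$$\|y\|_1=\sum_id_i\|y_i\|,\qquad \|y\|_2^2=\sum_id_i\|y_i\|^2.$$

The matrix $A$ is self-adjoint for the second norm, and the stochastic matrix $\Pi=I-A$ is a contraction for both. For connected $\mathcal G$, let $0=\nu_0<\nu_1\le\dots\le\nu_{N-1}\le2$ be the eigenvalues of $A$. Let $\varphi_k$ be corresponding orthonormal eigenvectors, with $\varphi_0$ constant. Two standard facts [13], [14] will be used:

- **L.1** The effective resistance between $i$ and $j$ is $R_{ij}=\sum_{k\ge1}(\varphi_k(i)-\varphi_k(j))^2/\nu_k$. It is at most their graph distance.
- **L.2** The Schur complement of $L$ onto $\{i,j\}$ is the Laplacian of one edge of weight $1/R_{ij}$.

**Assumption 1.** The graph $\mathcal G$ is connected and has diameter at most $\ell$. The robots start at rest, and $\|x_{ij}(0)\|\le r-\epsilon$ for all $(i,j)\in\mathcal E$, where $0<\epsilon\le r$.

**Assumption 2.** The command is piecewise continuous and $\|f(t)\|\le\bar f$, where $\bar f>0$.

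A start at rest is also assumed in [5], but not in [4].

**Problem 1.** Find a distributed law, with couplings as soft as possible, such that:

1. the velocities and the relative positions remain bounded;
2. they converge to zero if the command vanishes after some time;
3. no link of $\mathcal E$ ever breaks.

The following definition specifies the laws to be compared.

**Definition 1.** A *local potential law* has the form

$$u_i=-\hat B_i\theta_i-\hat D_i\dot x_i,\qquad \theta_i=\sum_{j\in\mathcal N_i}\nabla_i\psi(\|x_{ij}\|),\tag{2}$$

$$\hat B_i=B+\sigma K_i,\qquad \hat D_i=D_i+K_i,\qquad K_i=K_i^0+\sum_{j\in\mathcal N_i}\Lambda(\|x_{ij}\|^2),$$

where:

- $B>0$ and $\sigma\ge0$;
- $\psi\in C^2[0,r]$, with $\psi(0)=\psi'(0)=0$ and $\psi''>0$;
- $\Lambda\in C^1[0,r^2]$ is either positive or identically zero;
- the constants $D_i\ge D_{\min}>0$ and $K_i^0\ge0$ depend only on $d_i$ and on whether robot $i$ is informed.

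The *stiffness* of the law is $S=\bar B\max\psi''$, where $\bar B$ is the largest value of $\hat B_1$ for an informed robot with two neighbours.

Linear P+d control with proportional gain $B$ has $S=B$. Definition 1 also contains the law of [4], for which $\psi(z)=Pz^2/(r^2-z^2+Q)$, when the robots share their design parameters and the conditions on $D_i$ and $K_i$ there hold with equality.

## III. Main Results

The analysis starts with the first-order model $\Delta\dot x+Lx=e_of$, in which the command acts on an arbitrary vertex $o$. Fix distinct vertices $i$ and $j$, and write $R=R_{ij}$. Let $\bar R$ be the largest effective resistance in $\mathcal G$. The impulse response from $f$ to $x_{ij}$ is

$$\eta_o(t)=(e_i-e_j)^{\mathsf T}E(t)\Delta^{-1}e_o=\sum_{k\ge1}e^{-\nu_kt}\varphi_k(o)\beta_k,\qquad \beta_k=\varphi_k(i)-\varphi_k(j).$$

For $s\ge0$, define

$$a(s)=\sum_{k\ge1}\frac{\varphi_k(i)^2}{s+\nu_k},\qquad \gamma(s)=R-\sum_{k\ge1}\frac{\beta_k^2}{s+\nu_k}.$$

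The function $a$ decreases to $0$, and $\gamma$ increases from $0$ to $R$. The next proposition shows that they cannot both be large.

**Proposition 1.** *On every connected graph, $a(0)\le\bar R$, and $a(s)\gamma(s)\le R^2/4$ for all $s>0$.*

*Proof.* Average the formula for $R_{io}$ in L.1 over $o$, with weights proportional to $d_o$. The cross terms vanish because $\varphi_k$ is orthogonal to the constants for $k\ge1$. What remains is $a(0)$ plus a nonnegative term. Hence $a(0)\le\bar R$.

Let $Z=(s\Delta+L)^{-1}=\sum_{k\ge0}\varphi_k\varphi_k^{\mathsf T}/(s+\nu_k)$, and set $G=Z_{ii}-Z_{ij}$. The block of $Z$ indexed by $\{i,j\}$ has the positive determinant

$$Z_{ii}Z_{jj}-Z_{ij}^2=Z_{ii}(R-\gamma)-G^2.$$

The inverse of this block is the Schur complement of $s\Delta+L$ onto $\{i,j\}$. With $U=\mathcal V\setminus\{i,j\}$, comparison of the off-diagonal entries gives

$$\frac{Z_{ii}-G}{Z_{ii}(R-\gamma)-G^2}=-L_{ij}+L_{iU}(s\Delta_{UU}+L_{UU})^{-1}L_{Uj}.\tag{3}$$

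The vectors $L_{iU}$ and $L_{Uj}$ are nonpositive. The inverse in (3) equals $\sum_{k\ge0}(1+s)^{-k-1}(\Pi_{UU})^k\Delta_{UU}^{-1}$, whose entries are nonincreasing in $s$. Thus the right-hand side is at most its value at $s=0$, which is $1/R$ by L.2. Rearrangement yields $Z_{ii}\gamma\le G(R-G)\le R^2/4$. The claim follows because $a\le Z_{ii}$. ∎

The following lemma replaces the algebraic connectivity estimate of [4].

**Lemma 1.** *On every connected graph, and for every vertex $o$,*

$$\int_0^\infty|\eta_o(t)|\,dt\le R\Big(1+\frac12\ln\frac{\bar R}{R}\Big).\tag{4}$$

*If $(i,j)\in\mathcal E$ and the diameter is at most $\ell$, the right-hand side is at most $\Gamma_\ell=1+\frac12\ln\ell$.*

*Proof.* For $o\notin\{i,j\}$, the response satisfies

$$\dot\eta_o=-\eta_o+\frac1{d_o}\sum_{o'\in\mathcal N_o}\eta_{o'},\qquad\eta_o(0)=0.$$

Therefore the finite number $\int_0^\infty|\eta_o|$ is at most the average of the corresponding numbers at the neighbours of $o$. By connectedness, its maximum over $o$ is attained at $i$ or at $j$. By symmetry, it suffices to treat $o=i$.

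The identity $1/\nu=\int_0^\infty(s+\nu)^{-2}ds$ and the Cauchy-Schwarz inequality give

$$\int_0^\infty|\eta_i|\,dt\le\sum_{k\ge1}\frac{|\varphi_k(i)\beta_k|}{\nu_k}\le\int_0^\infty\sqrt{-a'(s)\gamma'(s)}\,ds.$$

Let $\hat a$ be $a$ clipped to the interval $[R/2,\bar R/2]$. Then

$$\sqrt{-a'\gamma'}\le\frac{R}{4\hat a}(-a')+\frac{\hat a}{R}\gamma'.$$

Because $a(0)\le\bar R$, the integral of the first term is at most

$$\int_0^{\bar R}\frac{R}{4\hat a}\,da=\frac R2+\frac R4\ln\frac{\bar R}{R}.$$

For the second term, integration by parts and Proposition 1 give

$$\int_0^\infty\frac{\hat a}{R}\gamma'\,ds=\frac R2+\int_0^\infty\frac\gamma R(-\hat a')\,ds\le\frac R2+\int_{R/2}^{\bar R/2}\frac{R}{4a}\,da=\frac R2+\frac R4\ln\frac{\bar R}{R}.$$

The sum of these bounds is (4). For a link, L.1 gives $R\le1$ and $\bar R\le\ell$. The last claim follows because $R(1+\frac12\ln(\ell/R))$ increases with $R$ on $(0,1]$. ∎

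Lemma 1 suggests the constant-gain control

$$u_i=-B\sum_{j\in\mathcal N_i}\big[x_{ij}-e^{-\omega t}x_{ij}(0)\big]-Dd_i\dot x_i,\tag{5}$$

with $B,D>0$ and $\omega\ge0$.

**Remark 1.** The offset in (5) makes all springs start unloaded. The choice $\omega=0$ holds the initial formation, and $\omega>0$ contracts it gradually. If the robots start at a common point, the offset vanishes and (5) is a local potential law of stiffness $B$.

The closed loop is analysed as though all links remained available. The resulting bound will show that they do. Let $F$ satisfy

$$F\ge\bar f+\omega D\sum_id_i\|x_{i1}(0)\|.\tag{6}$$

Measure time, length and force in units of $D/B$, $F/B$ and $F$. In these units $B=D=F=1$, the ratio $\chi$ is unchanged, and $\lambda_2$ and $c$ become

$$\mu=\lambda_2B/D^2,\qquad\kappa=cF/D^2.$$

In the same units, define

$$\xi_i=x_i-x_1(0)-e^{-\omega t}x_{i1}(0),\qquad q_i=M_i\dot x_i/d_i,$$

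$$g_i=f_i+C_i^{\mathsf T}\dot x_i,\qquad h_i=d_i\omega e^{-\omega t}x_{i1}(0).$$

Assumption 1 gives $\xi(0)=q(0)=0$. By P.2, the closed loop is

$$\dot\xi+A\xi=\Delta^{-1}(g+h)-\dot q.$$

Let $*$ denote convolution in time. Variation of constants and integration by parts give

$$\xi=E*\Delta^{-1}(g+h)-q+AE*q.\tag{7}$$

Hence the signal $w=\dot q+\dot x=\Delta^{-1}g-A\xi$ satisfies

$$w=\Delta^{-1}g-AE*\Delta^{-1}(g+h)+Aq-A^2E*q.\tag{8}$$

Along a fixed trajectory, the equations $\dot q_i=-d_iM_i^{-1}q_i+w_i$ define a linear integral operator $q=\mathcal Rw$. By P.1,

$$\|(\mathcal Rw)_i(t)\|\le\int_0^te^{-d_i(t-\tau)/\mu}\|w_i(\tau)\|\,d\tau.\tag{9}$$

For a signal $y$ on $[0,T]$, write $\bar y_i=\sup_{t\le T}\|y_i(t)\|$. Since $\dot x_i=d_iM_i^{-1}q_i$, inequality (9) implies

$$\sup_{t\le T}\|\dot x_i(t)\|\le\chi\bar w_i.\tag{10}$$

Lemma 1 can absorb the Coriolis forces only if the sum of their peaks is bounded. Different robots may peak at different times, so a bound on the kinetic energy is not enough. The next lemma supplies the required estimate.

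**Lemma 2.** *Under Assumptions 1 and 2, let $\mu\le1/40$. On every interval $[0,T]$ on which the trajectory exists,*

$$\Big(\sum_id_i\bar w_i^2\Big)^{1/2}\le20\sum_i(\bar g_i+\bar h_i).$$

*Proof.* Introduce three norms on signals, together with a geometric mean of them:

$$|y|_a=\sum_id_i\bar y_i,\qquad |y|_b=\sup_{t\le T}\|y(t)\|_2,\qquad |y|_c=\Big(\sum_id_i\bar y_i^2\Big)^{1/2},$$

$$J(y)=|y|_a^{1/7}\,|y|_b^{1/7}\,|y|_c^{5/7}.$$

Since $\bar y_i\le|y|_b$, one has $|y|_c^2\le|y|_a|y|_b$. Therefore $|y|_b\le|y|_c\le J(y)$. In all three norms, $\Pi$, $E(\tau)$ and time delays are contractions, $A$ has norm at most $2$, and $\mathcal R$ has norm at most $\mu$.

*The feedback terms.* Write $E(\tau)=\sum_k\pi_k(\tau)\Pi^k$, with the Poisson weights $\pi_k=e^{-\tau}\tau^k/k!$. Their derivatives are

$$\pi_k'=\pi_k\frac{k-\tau}{\tau},\qquad\pi_k''=\pi_k\frac{(k-\tau)^2-k}{\tau^2}.$$

The Poisson distribution has mean and variance $\tau$. Hence, in all three norms, $AE(\tau)$ has norm at most $\tau^{-1/2}$ and $A^2E(\tau)$ has norm at most $2/\tau$. In $|\cdot|_b$, the spectral theorem improves the latter bound to $\tau^{-2}$. Consequently,

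$$J(Ay)\le2J(y),\qquad J(A^2E(\tau)y)\le\min\{4,\,2\tau^{-8/7}\}J(y).\tag{11}$$

The first factor plus the integral of the second over $\tau>0$ is at most $2+4+14=20$.

*The source terms.* Fix a vertex $o$ and set $z=AE(\tau)\Delta^{-1}e_o$. The preceding bounds give $\|z\|_1\le\min\{2,\tau^{-1/2}\}$ and $\|z\|_2\le2$.

A standard Nash-type argument (compare [15]) gives decay of $\|z\|_2$. The vector $y=AE(\tau)z$ has weighted mean zero, and $y_o=\|z\|_2^2$. Choose a simple path from $o$ to a vertex at which $y\le0$, and telescope the square of the positive part of $y$ along it. The Cauchy-Schwarz inequality and the spectral theorem give

$$\|z\|_2^4=y_o^2\le2\|y\|_2\,(y^{\mathsf T}Ly)^{1/2}\le2\cdot\frac{\|z\|_2}{2\tau}\cdot\frac{\|z\|_2}{\tau^{3/2}}.$$

Thus $\|z\|_2\le\tau^{-5/4}$, and

$$J\big(z\,(g_o+h_o)\big)\le\min\{2,\tau^{-8/7}\}(\bar g_o+\bar h_o),\qquad J(\Delta^{-1}e_og_o)\le\bar g_o.\tag{12}$$

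Integrate the first bound over $\tau$, add the second, and sum over $o$. The total is at most $10\sum_o(\bar g_o+\bar h_o)$.

*Summation.* In $|\cdot|_b$, the map $w\mapsto A\mathcal Rw-A^2E*\mathcal Rw$ has norm at most $(2+4+1)\mu<1$. Therefore $w$ is the sum of the Neumann series of (8).

The $k$-th term of this series is a sum of iterated integrals. Up to sign and delays, each integrand arises from one of the signals in (12) by $k$ applications of $A\mathcal R$ or $A^2E(\tau)\mathcal R$. Apply the triangle inequality in $|\cdot|_c$, bound each integrand by $J$, and use (11) and (12). The $k$-th term then has $|\cdot|_c$-norm at most $10(20\mu)^k\sum_o(\bar g_o+\bar h_o)$. Since $20\mu\le\frac12$, summation over $k\ge0$ proves the lemma. ∎

The two lemmas yield the following design.

**Theorem 1.** *Under Assumptions 1 and 2, tune the control (5) as follows:*

1. *pick $\delta\in(0,1]$ and set $F=(1+\delta)\bar f$;*
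2. *choose $B\ge(1+\delta)\Gamma_\ell F/\epsilon$;*
3. *choose $D$ with $\delta D^2\ge\max\{400\lambda_2B,\ 2000\chi^2cF\}$;*
4. *choose $\omega\ge0$ small enough for (6) to hold.*

*Then the solution of (1) exists for all $t\ge0$, its velocities satisfy $\|\dot x_i\|\le30\chi F/D$, and*

$$\|x_{ij}(t)-e^{-\omega t}x_{ij}(0)\|<(1+\delta)\Gamma_\ell\frac FB\le\epsilon\qquad\text{for all }(i,j)\in\mathcal E.\tag{13}$$

*In particular, no link breaks.*

*Proof.* In the normalized units, step 3 reads $\mu\le\delta/400$ and $\kappa\chi^2\le\delta/2000$. Define

$$\Phi(T)=1+\kappa\sum_i\sup_{t\le T}\|\dot x_i(t)\|^2.$$

By (6) and P.3, $\sum_i(\bar g_i+\bar h_i)\le\Phi$. Lemma 2 and (10) then give

$$\Phi\le1+400\kappa\chi^2\Phi^2\le1+\delta\Phi^2/5.$$

This inequality fails at $\Phi=1+\delta/2$. Since $\Phi$ is continuous and $\Phi(0)=1$, it follows that $\Phi<1+\delta/2$ throughout. Lemma 2 and (10) now give $\|\dot x_i\|\le20\chi\Phi\le30\chi$, which also rules out finite escape time.

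Take the difference of (7) across a link $(i,j)$. By Lemma 1, the first term contributes at most $\Gamma_\ell\Phi$. For the other two terms, use $\|y_i-y_j\|\le\|A^{1/2}y\|_2$ and $|q|_b\le\mu|w|_b\le20\mu\Phi$. By the spectral theorem, they contribute at most

$$\Big(\sqrt2+\int_0^\infty\min\{2^{3/2},\tfrac12\tau^{-3/2}\}\,d\tau\Big)|q|_b\le6|q|_b\le120\mu\Phi.$$

Since $\Gamma_\ell\ge1$,

$$\|\xi_i-\xi_j\|\le\Gamma_\ell(1+0.3\delta)(1+0.5\delta)<(1+\delta)\Gamma_\ell.$$

In the original units this is (13). Assumption 1 then gives $\|x_{ij}(t)\|<r$. ∎

**Corollary 1.** *Under Assumptions 1 and 2, the design of Theorem 1 with $\omega>0$ meets the three objectives of Problem 1.*

*Proof.* Only the second objective remains. Let

$$V=\frac12\sum_i\dot x_i^{\mathsf T}M_i\dot x_i+\frac B2\sum_{(i,j)\in\mathcal E}\|x_{ij}\|^2,$$

with each link counted once. After the command vanishes, P.2 and the velocity bound give $\dot V=-D\sum_id_i\|\dot x_i\|^2+O(e^{-\omega t})$. Thus the velocities are square integrable. The accelerations are bounded, so $\dot x_i\to0$ by Barbalat's lemma.

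It follows that $g$, $h$ and $q$ tend to zero. The kernels in (7) are integrable after taking differences across a link. Hence $\xi_i-\xi_j\to0$, and so $x_{ij}\to0$. ∎

It remains to show that the logarithm is necessary. Fix a local potential law, and let the robots be identical point masses, with $M_i=\lambda I$ and $C_i=0$. All motions below take place on one line.

Extend $\psi''$ and $\Lambda$ by constants beyond the communication range, and extend $\psi$ as an even function. This does not change a trajectory before its first link breaks. The extended $\psi$ is strongly convex.

Consider a path with vertices $-p,\dots,p$, relabelled so that the informed robot is $0$. Call the other vertices *hubs*, and order them as

$$i_1=-1,\quad i_2=1,\quad i_3=-2,\quad i_4=2,\quad\dots,\quad i_{2p}=p.$$

Attach $m_s\ge1$ leaves to hub $i_s$. The resulting tree has diameter $2p+2$. The operator applies $f=\hat B_0v$, where $|v|\le\bar v=\bar f/\bar B$. Thus $|f|\le\bar f$, and

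$$\lambda\ddot x_i=-\hat B_i\frac{\partial V_v}{\partial x_i}-\hat D_i\dot x_i,\qquad V_v=\sum_{(i,j)\in\mathcal E}\psi(x_{ij})-vx_0.\tag{14}$$

A hub with many leaves will act as a temporary anchor. To describe the ideal effect of such anchors, define configurations $X^{2p+1},X^{2p},\dots,X^1$ in this order. Set $X^{2p+1}=0$. Let $\Sigma_s$ be the system in which the hubs $i_s,\dots,i_{2p}$ and their leaves are clamped at their positions in $X^{s+1}$. Let $X^s$ be the equilibrium of $\Sigma_s$ for $v=(-1)^{s+1}\bar v$.

Each equilibrium is the unique minimizer of a strongly convex function. In it, every leaf coincides with its hub. The positions along the path therefore do not depend on the numbers of leaves.

**Proposition 2.** *In the configuration $X^1$,*

$$x_0-x_{-1}\ge\frac{\bar f}{S}\sum_{j=1}^p\frac1{2j-1}.$$

*Proof.* Put $\alpha=\bar f/S$, and call $x_{j+1}-x_j$ the signed length of a link of the path. In $X^s$, the links between robot $0$ and the nearest clamp on its left have a common signed length $z_L$. Define $z_R$ likewise on its right. Force balance at robot $0$ gives

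$$\psi'(z_L)-\psi'(z_R)=(-1)^{s+1}\bar v.$$

Hence $z_L-z_R\ge\alpha$ for odd $s$, and $z_R-z_L\ge\alpha$ for even $s$. For $s=2p$ the left end is free, so $z_L=0$ and $z_R\ge\alpha$.

For $s<2p$, let $\zeta_s$ be the mean signed length between the two innermost clamps of $\Sigma_s$. It can be computed in either $X^s$ or $X^{s+1}$, because the clamps have the same positions in both. In particular, $\zeta_{2p-1}\ge\alpha/2$.

Let $2\le j\le p$. The systems $\Sigma_{2j-1}$, $\Sigma_{2j-2}$ and $\Sigma_{2j-3}$ have, respectively, $(j,j)$, $(j,j-1)$ and $(j-1,j-1)$ links to the left and right of robot $0$ within the clamps. Computing in $X^{2j-1}$ gives

$$\zeta_{2j-2}-\zeta_{2j-1}=\frac{jz_L+(j-1)z_R}{2j-1}-\frac{z_L+z_R}{2}=\frac{z_L-z_R}{2(2j-1)}\ge\frac{\alpha}{2(2j-1)}.$$

Computing in $X^{2j-2}$ gives

$$\zeta_{2j-3}-\zeta_{2j-2}=\frac{z_R-z_L}{2(2j-1)}\ge\frac{\alpha}{2(2j-1)}.$$

Finally, $z_L\ge\zeta_1+\alpha/2$ in $X^1$. Adding these inequalities proves the claim. ∎

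The next theorem realizes this construction without clamps.

**Theorem 2.** *Let identical point masses be controlled by a local potential law whose stiffness satisfies*

$$S<\frac{\bar f}{r}\sum_{j=1}^p\frac1{2j-1}$$

*for some integer $p\ge1$. Then there are a tree of diameter $2p+2$ and a command satisfying Assumption 2 under which a link breaks, although the robots start at rest at a common point.*

*Proof.* The proof combines two facts with an induction. Let $\Sigma_{2p+1}$ denote the unclamped swarm.

*Steering.* For $s\le2p$ and fixed numbers of leaves, a piecewise constant $v$ takes $\Sigma_s$ from rest at $X^{s+1}$ into any prescribed neighbourhood of rest at $X^s$.

To see this, note that each $v\in[-\bar v,\bar v]$ determines an equilibrium of $\Sigma_s$, which depends continuously on $v$. Both $X^{s+1}$ and $X^s$ belong to this family. The linearization of (14) at such an equilibrium is

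$$\frac{\lambda}{\hat B_i}\ddot y_i+\frac{\hat D_i}{\hat B_i}\dot y_i+(Hy)_i=0,$$

where $H\succ0$ is the Hessian of $V_v$ in the free coordinates. This system is exponentially stable, and its coefficients are continuous in $v$. The linearization remainder is of smaller order uniformly in $v$, because $\hat B_i$, $\hat D_i$ and $\psi''$ are uniformly continuous. By Lyapunov's indirect method and compactness, all these equilibria attract balls of a common radius. It therefore suffices to change $v$ in finitely many small steps, and to wait after each step.

*Anchoring.* Suppose that a piecewise constant $v$ on $[0,T]$ takes $\Sigma_s$ from rest at $X^{s+1}$ to a state with $x_0-x_{-1}>r$. If $m=m_s$ is large enough, the same input does the same for $\Sigma_{s+1}$, started at rest at $X^{s+1}$.

The two systems differ only in the release of hub $i_s$ and its leaves. The other free robots feel this release only through the position of the hub. By continuous dependence, there is $\varrho>0$, independent of $m$, with two properties. While the hub stays within $\varrho$ of its initial position, the other free robots stay within distance one of their former trajectories. If the hub stays there until time $T$, the final inequality persists.

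The leaves of the hub move identically. Let $x$ and $y$ be the displacements of the hub and of a leaf, and let $z=x-y$. Then

$$\lambda\ddot x=-\hat B_{\rm h}\big(m\psi'(z)+b\big)-\hat D_{\rm h}\dot x,\qquad\lambda\ddot y=\hat B_{\rm l}\psi'(z)-\hat D_{\rm l}\dot y.$$

The subscripts mark the gains of the hub and of a leaf, and $b$ collects the at most two path links of the hub. Below, $C$ denotes constants independent of $m$. While $|x|\le\varrho$, one has $|b|\le C$.

Let $B^\circ$ be the value of $\hat B_{\rm h}$ when all links have zero length. Definition 1 implies

$$\hat B_{\rm l}\le C,\qquad\hat B_{\rm h}\le CB^\circ,\qquad B^\circ\le C\hat D_{\rm h},\qquad\Big|\frac{\hat B_{\rm h}}{B^\circ}-1\Big|\le C\Big(z^2+\frac1m\Big).$$

The last bound is trivial if $\sigma\Lambda\equiv0$. Otherwise it holds because $B^\circ\ge\sigma m\Lambda(0)$ and $\Lambda$ is bounded and Lipschitz.

The function

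$$W=\frac{\lambda\dot x^2}{2B^\circ}+m\psi(z)+\frac{m\lambda\dot y^2}{2}$$

satisfies $W(0)=0$ and $m(z^2+\dot y^2)\le CW$. Its derivative is

$$\dot W=-\frac{\hat D_{\rm h}}{B^\circ}\dot x^2+\dot x\Big[\Big(1-\frac{\hat B_{\rm h}}{B^\circ}\Big)m\psi'(z)-\frac{\hat B_{\rm h}}{B^\circ}b\Big]+m(\hat B_{\rm l}-1)\psi'(z)\dot y-m\hat D_{\rm l}\dot y^2.$$

The bracket has magnitude at most $C(m|z|^3+|z|+1)$. Completing the square in $\dot x$ yields

$$\dot W\le C(1+W+W^3/m).$$

While $W^3\le m$, Gronwall's inequality gives $W\le2e^{CT}$. For large $m$, this bound therefore holds for as long as $t\le T$ and $|x|\le\varrho$. It gives $|z|+|\dot y|=O(m^{-1/2})$, and hence $|x|=O(m^{-1/2})$. For large $m$, then, $|x|$ cannot reach $\varrho$ on $[0,T]$. This proves the anchoring claim.

*Induction.* By Proposition 2, $x_0-x_{-1}>r$ in $X^1$. Steering thus provides the hypothesis of the anchoring claim for $s=1$.

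Suppose that this hypothesis holds for some $s$, with $m_1,\dots,m_{s-1}$ fixed. Choose $m_s$ by anchoring. By continuous dependence, the conclusion also holds for all initial states of $\Sigma_{s+1}$ near rest at $X^{s+1}$. If $s<2p$, precede the input by one that steers $\Sigma_{s+1}$ into this neighbourhood from rest at $X^{s+2}$. This gives the hypothesis for $s+1$.

At $s=2p$, anchoring gives an input that takes the unclamped swarm from rest at $X^{2p+1}=0$ to a state with $x_0-x_{-1}>r$. Along this trajectory, $f=\hat B_0v$ is a piecewise continuous function of time bounded by $\bar f$, and some link reaches length $r$. ∎

**Corollary 2.** *Fix $\ell\ge4$, and consider identical point masses that start at rest at a common point. Let $S^*(\ell)$ be the infimum of the stiffnesses of the local potential laws that preserve all links on every tree of diameter at most $\ell$, for every choice of informed robot and every command satisfying Assumption 2. Then*

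$$\frac12\ln\ell\ \le\ \frac{r}{\bar f}\,S^*(\ell)\ \le\ 1+\frac12\ln\ell.$$

*The same bounds hold if trees are replaced by all connected graphs.*

*Proof.* For the upper bound, apply Theorem 1 and Remark 1 with $\epsilon=r$, and let $\delta\to0$. For the lower bound, apply Theorem 2 with $p=\lfloor\ell/2\rfloor-1$. Since $p\ge1$ and $\ell\le2p+3$,

$$\sum_{j=1}^p\frac1{2j-1}\ge1+\frac12\ln\frac{2p+1}{3}\ge1+\frac12\ln\frac\ell5>\frac12\ln\ell.\qquad∎$$

Corollary 2 answers the question of Section I. By reversing the command on successively shorter time scales, the operator can accumulate in one link a tension far larger than the applied force. Under P+d control, Lemma 1 limits this accumulation through the diameter alone. In the setting of the corollary, barrier potentials and dynamic gains can save at most $\bar f/r$ of stiffness over linear springs. Theorem 2 does not contradict [4], which retunes the potential for each tree. It shows that no fixed tuning of that law within Definition 1 protects all trees, however small $\bar f$ is.

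The results have several limits. The rate $\omega$ permitted by (6) decreases with the size of the swarm, whereas [4] prescribes a convergence rate and allows nonzero initial velocities. The trees in Theorem 2 depend on the law and have large degrees, and the proof does not estimate their size. One-way couplings, in which a robot ignores its followers, lie outside Definition 1.

## IV. Conclusions

This paper has shown that constant-gain P+d control preserves any connected network of Euler-Lagrange robots that start at rest, with a stiffness logarithmic in the diameter and independent of the number of robots. For point masses that start at rest at a common point, a matching construction has determined the least stiffness of a local potential law to be $(\frac12\ln\ell+O(1))\bar f/r$. Whether the coefficient $\frac12$ remains optimal for networks of bounded degree is left open, as are the effects of delays and actuator limits.
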